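# Epistemic Planning in a Finitely Axiomatized Extension of S5 or KD45 Is Decidable Exactly When Every Search Space Is Finite

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semantic approach to epistemic planning seeks decidability by adding axioms to the logic and admitting only the states and actions that validate them. We determine when it succeeds, for actions with arbitrary preconditions and postconditions. In every finitely axiomatized extension of S5$_n$ or KD45$_n$, plan existence is decidable if and only if every task has finitely many reachable states up to bisimulation. A single task with an infinite search space makes the problem as hard as the halting problem. The same holds for every extension of K45$_n$ that admits public actions and has a decidable class of finite frames. The proof rests on a new property of finite bisimulation-contracted K45$_n$-models: with $4n$ bits of advice per world, every set of worlds can be computed by modal assignments to $2n+4$ atoms. As a consequence, planning with two or more agents is undecidable under the commutativity axiom, contrary to an earlier claim. We also give a logic of belief in which planning is decidable although contracted states can be arbitrarily large.

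## 1 Introduction

An agent that plans among other agents must take into account what they know and believe. Epistemic planning [8] models this in Dynamic Epistemic Logic (DEL) [12], where states are Kripke models and actions are event models. The price of this generality is that plan existence is undecidable, already for two agents [2].

Most known decidable fragments restrict the formulae that occur in actions. Burigana, Felli, Montali and Troquard [11] proposed a *semantic approach* instead: leave the formulae unrestricted, strengthen the logic, and discard plans that visit a state violating its axioms. They studied the axiom

$$\mathbf{C}\qquad \Box_i\Box_j\varphi\to\Box_j\Box_i\varphi\qquad\text{(Commutativity)}$$

and two generalizations of it. They left open which other axioms yield decidability, and whether the approach carries over from knowledge to belief.

These questions concern arbitrary axioms, and the usual undecidability proofs do not reach that far. Such proofs encode a machine in states of a chosen shape, whereas the axioms may forbid that shape, or the actions that build it. One might also hope for axioms that leave infinitely many reachable states, but make them regular enough for a symbolic algorithm. This does happen under syntactic restrictions [3, 18]. We show that it does not happen in the semantic approach.

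Our contribution has three parts. First, we prove a dichotomy (Theorem 3). Let $L$ extend K45$_n$, admit public actions, and have a decidable class of finite frames. Then either breadth-first search terminates on every $L$-task, or plan existence for $L$ is complete for the recursively enumerable sets. The dichotomy covers all finitely axiomatized extensions of S5$_n$ and KD45$_n$. We also describe the dividing line by a condition on how the frames of $L$ can grow, which does not mention preconditions or postconditions.

Second, we develop the tool that lets the reduction work on frames we cannot choose (Theorem 1). Every finite contracted K45$_n$-model can be labelled with a fixed number of atoms so that a fixed finite set of public actions can mark any set of its worlds. The planner can use this ability to prepare the labelling of the next state, and so never loses it.

Third, we examine both sides of the dichotomy. For $n\ge2$, commutativity and its generalizations lie on the undecidable side, so Theorems 3, 4 and 6 of [11] do not hold. The decidable side contains a logic of belief in which agents are certain, perhaps wrongly, of what the others believe. Its states are not bounded in size. Thus what matters is whether a finite set of actions can reach large states, rather than whether large states exist.

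Our undecidability proof uses postconditions and both introspection axioms. We claim no dichotomy for purely epistemic actions, or for arbitrary extensions of weaker logics such as S4$_n$.

Section 2 fixes the setting. Section 3 introduces the growth condition, and Section 4 proves the dichotomy. Section 5 treats particular logics, and Section 6 discusses earlier work. Proofs omitted from the text are given in full in the Appendix.

## 2 Dynamic Epistemic Logic

We use the planning problem of [11]. The standard facts recalled here can be found in [7, 12].

### 2.1 Epistemic Models

Fix the agents $1,\dots,n$. Each model and each planning task comes with its own finite set $\mathcal P$ of atoms. Formulae are given by

$$\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_i\varphi\mid C_G\varphi .$$

A formula is *basic* if it has modal depth at most 1 and does not contain $C_G$.

**Definition 1 (Model and State).** A *frame* $F=(W,R)$ consists of a finite non-empty set of worlds and a binary relation $R_i$ for each agent. A *model* $M=(W,R,V)$ adds a valuation $V:\mathcal P\to2^W$. A *state* $(M,W_d)$ adds a non-empty set of designated worlds. It is *pointed* if $|W_d|=1$.

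The operator $\Box_i$ quantifies over $R_i(w)=\{v\mid wR_iv\}$. The operator $C_G$ quantifies over the worlds reachable in zero or more steps of agents in $G$. A state satisfies a formula if all its designated worlds do. We identify an atom with the set where it holds, and write $\Diamond_iX=\{w\mid R_i(w)\cap X\ne\varnothing\}$ for $X\subseteq W$.

**Definition 2 (Bisimulation and Contraction).** A *bisimulation* is a relation between worlds such that related worlds satisfy the same atoms, and every $R_i$-successor of either is related to an $R_i$-successor of the other. Two states are *bisimilar* if a bisimulation relates each designated world of either to a designated world of the other.

A model is *contracted* if no two distinct worlds are bisimilar. A state is contracted if, in addition, all worlds are reachable from designated ones. The *contraction* of a state is obtained by deleting unreachable worlds and identifying bisimilar ones.

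Bisimilar states satisfy the same formulae and have isomorphic contractions.

A *subframe* is the restriction of a frame to a non-empty set of worlds. It is *generated* if that set is closed under successors. The product $F\times F'$ has componentwise relations. A map $\pi:F\to F'$ is a *bounded morphism* if $\pi(R_i(w))=R'_i(\pi(w))$ for all $i$ and $w$. The quotient map that identifies bisimilar worlds is a bounded morphism.

**Example 1 (Comparing Numbers).** Let $n\ge2$. The state $G_m$ has worlds $(x,y)\in\{1,\dots,m\}^2$ and designated world $(1,1)$. Agent 1 sees exactly $x$, agent 2 sees exactly $y$, and all other agents see nothing. The atom $p$ holds where $x<y$.

Let $X_j$ be the set of worlds with $x\le j$, and $Y_j$ the set with $y\le j$. Then

$$X_0=\varnothing,\qquad Y_{j+1}=\Box_2(p\to X_j),\qquad X_{j+1}=\Box_1(\neg p\to Y_{j+1}).$$

Hence every world is defined by a formula, and $G_m$ is contracted.

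### 2.2 Event Models and Product Update

**Definition 3 (Action and Update).** An *action* $\alpha$ consists of a frame $E$ of events, a non-empty set $E_d$ of designated events, and formulae $pre(e)$ and $post(e)(p)$ for each event $e$ and atom $p$. It is *applicable* in $s=(M,W_d)$ if each designated world satisfies the precondition of some designated event.

If $F$ is the frame of $s$, the frame of $s\otimes\alpha$ is the subframe of $F\times E$ on the pairs $(w,e)$ with $(M,w)\models pre(e)$. The atom $p$ holds at $(w,e)$ iff $(M,w)\models post(e)(p)$. A pair is designated iff both of its components are.

Applicability and update respect bisimilarity.

We call the one-world frame with all relations reflexive *the point*. An action is *public* if its frame is the point. An *assignment* is a public action with precondition $\top$. We write it as a list of simultaneous updates $p:=\varphi$, and unlisted atoms keep their values. An assignment does not change the frame.

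### 2.3 Logics above K45$_n$

The logic K45$_n$ has the introspection axioms $\Box_i\varphi\to\Box_i\Box_i\varphi$ and $\neg\Box_i\varphi\to\Box_i\neg\Box_i\varphi$. Its frames are those in which $wR_iv$ implies $R_i(v)=R_i(w)$. The frames of KD45$_n$ are also serial, and those of S5$_n$ are also reflexive.

In a K45$_n$-frame, a non-empty set $R_i(w)$, tagged with the agent $i$, is called the *$i$-cell of $w$*. We often use two facts:

- distinct $i$-cells are disjoint;
- an $i$-cell is the $i$-cell of each of its members.

The *incidence graph* has the worlds and the cells as vertices. It has an arc from each world to each of its cells, and from each cell to each of its members.

**Definition 4 (Logic).** A *logic* $L$ is any set of formulae containing the axioms of K45$_n$. An *$L$-frame* is a frame on which every formula of $L$ holds at every world under every valuation. An *$L$-action* is an action whose frame is an $L$-frame. An *$L$-state* is a state whose contraction has an $L$-frame.

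The logic is *effective* if it is decidable whether a given frame is an $L$-frame. It *admits public actions* if the point is an $L$-frame.

Testing the contraction agrees with [11], where all states are taken to be minimal under bisimulation. The $L$-frames are closed under generated subframes and under images of bounded morphisms.

Every finitely axiomatized logic is effective. Every serial frame maps onto the point by a bounded morphism. So an extension of KD45$_n$ or S5$_n$ admits public actions, unless it has no finite frames and hence no planning tasks.

### 2.4 Plan Existence Problem

**Definition 5 (Task, Execution and Solution).** An *$L$-task* $(s_0,\mathcal A,\varphi_g)$ consists of an $L$-state, a finite set of $L$-actions and a goal formula. An *execution* is a finite sequence of actions from $\mathcal A$ that can be applied in turn from $s_0$ and produces only $L$-states. It is a *solution* if its last state satisfies $\varphi_g$. The *search space* of the task is the set of bisimilarity classes of states reached by executions.

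The problem $\mathrm{PlanEx}(L)$ asks whether a given $L$-task has a solution.

## 3 Semantic Approach and Growth

An update multiplies the current frame by an event frame, keeps some of the pairs, and contracts the result. In a task, finitely many formulae determine which pairs are kept and which atoms they satisfy. The next definition lets these choices be arbitrary, and bounds only the numbers of events and atoms.

**Definition 6 (Ladder).** Let $L$ admit public actions and let $k\ge1$. A *$k$-ladder* is a sequence $s_0,\dots,s_m$ of contracted pointed $L$-states over atoms $p_1,\dots,p_k$, with frames $F_t$ and designated worlds $w_t$, such that:

1. $F_0$ is the point;
2. for each $t<m$ there are an $L$-frame $E$ with at most $k$ elements, a subframe $H$ of $F_t\times E$, an element $(w_t,e)\in H$, and a bounded morphism $\pi:H\to F_{t+1}$ with $\pi(w_t,e)=w_{t+1}$.

The logic has *unbounded growth* if, for some fixed $k$, the $k$-ladders end in states with arbitrarily many worlds.

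The map $\pi$ is onto, since every world of $F_{t+1}$ is reachable from $w_{t+1}$. Hence each step multiplies the number of worlds by at most $k$.

**Example 2.** Take an injection $\iota:\{1,\dots,m+1\}\to\{1,\dots,m\}\times\{1,2\}$ with $\iota(1)=(1,1)$. In the product of the frames of $G_m$ and $G_2$, keep the pairs $((x,y),(x',y'))$ such that both $(x,x')$ and $(y,y')$ lie in the image of $\iota$. They form a copy of the frame of $G_{m+1}$. After adding three atoms that are false everywhere, $G_1,\dots,G_m$ is therefore a 4-ladder in every logic valid on all these frames.

**Lemma 1.** *Let $L$ admit public actions. If some $L$-task has an infinite search space, then $L$ has unbounded growth.*

*Proof.* Let $k$ bound the number of atoms of the task, the size of its initial state and the sizes of its actions. Add atoms that are false everywhere until there are $k$.

A state is determined up to bisimilarity by the bisimilarity classes of its designated worlds. So infinitely many such classes occur in reachable states, and their contractions have unbounded size.

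Let $(w,e_1,\dots,e_m)$ be a designated world after an execution $\alpha_1,\dots,\alpha_m$. Let $s'_t$ be the contraction of the $t$-th model of the execution, pointed at $(w,e_1,\dots,e_t)$. Its frame is a generated subframe of the frame of the contracted $t$-th state, so $s'_t$ is an $L$-state.

The state $s'_{t+1}$ is the contraction of the update of $s'_t$ by $\alpha_{t+1}$, with only $e_{t+1}$ designated. Condition 2 therefore holds, with $H$ the reachable part of that update and $\pi$ the quotient map. Finally, put a state on the point in front of $s'_0$, and take the frame of $s'_0$ as $E$ for this first step. ∎

## 4 Epistemic Planning with Arbitrary Axioms

We show that unbounded growth implies undecidability. The planner will climb a ladder, mark a long path in its last state, and run a machine on that path.

The difficulty lies in marking worlds. Every subset of a contracted model is defined by a formula, but these formulae grow with the model, while a task has finitely many actions and atoms. Evaluating a formula by assignments in the obvious way needs more and more atoms to hold intermediate results. The following theorem avoids this.

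A *program* is a finite sequence of assignments that have basic postconditions and change only certain specified atoms, called *registers*.

**Theorem 1.** *Every contracted K45$_n$-model $M=(W,R,V)$ over $\mathcal P$ can be expanded by $4n$ advice atoms so that the following holds for $2n+4$ further atoms used as registers, one of which is $z$. For every $X\subseteq W$, some program ends with $z=X$, whatever the initial values of the registers. The program mentions only $\mathcal P$, the advice and the registers.*

The proof is in Appendix A.1. It arranges the cells in levels and stores the intermediate results of a recursion inside the model, one level for each depth of the recursion.

The advice depends on the model, but the number of advice atoms does not. So the planner can use the current advice to compute the advice for the next state before that state exists.

We reserve $2n+1$ atoms $go_i$, $pick_i$ and $end$, called *path marks*.

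**Lemma 2.** *Let $L$ admit public actions and let $k\ge1$. There is a finite set $\mathcal A_k$ of $L$-actions, each with one designated event, propositional preconditions and basic postconditions, with the following property. Given a $k$-ladder $s_0,\dots,s_m$ and any valuation of the path marks on $s_m$, some execution from the point with all atoms false reaches a state bisimilar to an expansion of $s_m$ with these marks.*

*Proof.* Call $p_1,\dots,p_k$ and the advice atoms *permanent*. The other atoms are the registers, the path marks, and *buffers* $pre_j$ and $post_{j,q}$ for $1\le j\le k$ and permanent $q$. The set $\mathcal A_k$ contains:

- all assignments with basic postconditions over these atoms, of which there are finitely many up to equivalence;
- for each $L$-frame $E$ on a subset of $\{1,\dots,k\}$ and each $e\in E$, an action $\alpha_{E,e}$ with frame $E$ and designated event $e$. Its event $j$ has precondition $pre_j$, sets each permanent $q$ to $post_{j,q}$, and makes all other atoms false.

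Let $\hat s_t$ be $s_t$ with the advice of Theorem 1 and with all non-permanent atoms false. One assignment reaches $\hat s_0$.

In $\hat s_t$, we can give any value to a buffer or a path mark: compute that value in $z$ and copy it. This changes no other buffer or mark. It also leaves the permanent atoms unchanged, so every intermediate state is contracted with frame $F_t$ and is an $L$-state.

For $t<m$, take $E,H,e,\pi$ from Definition 6 and set, for $j\in E$,

$$pre_j=\{w\mid(w,j)\in H\},\qquad post_{j,q}=\{w\in pre_j\mid q\text{ holds at }\pi(w,j)\text{ in }\hat s_{t+1}\}.$$

Then $\alpha_{E,e}$ is applicable. The result has frame $H$, and the graph of $\pi$ is a bisimulation between it and $\hat s_{t+1}$. By induction we reach $\hat s_m$ up to bisimilarity, and there we set the path marks. ∎

Large contracted states need not have large diameter, as Example 1 shows. They do, however, contain long simple paths.

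**Lemma 3.** *Fix $n$, $k$ and $\ell$. In every sufficiently large contracted pointed K45$_n$-state over $k$ atoms, the incidence graph has a simple directed path with $2\ell$ arcs that starts at the designated world.*

Without symmetry, information may travel along such a path in one direction only. We therefore use the path as a queue.

A *queue machine* has finitely many control states, including an initial state $q_0$ and an accepting state $q_f\ne q_0$. It has a finite alphabet $\Sigma$ with a blank symbol and a non-blank symbol $\#$. A transition $(q,\sigma,q',\sigma')$ leads from $q$ to $q'$, removes $\sigma$ from the head of the queue and appends $\sigma'$. The machine *accepts at length $\ell+1$* if it can reach $q_f$ from $q_0$ and a queue of $\ell+1$ blanks.

**Lemma 4.** *From a two-counter machine one can compute a queue machine in which every transition into $q_f$ reads $\#$, and such that:*

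1. *if the queue machine accepts at some length, the counter machine halts;*
2. *if the counter machine halts, the queue machine accepts at all sufficiently large lengths.*

**Theorem 2.** *Let $L$ admit public actions and have unbounded growth. Then the halting problem many-one reduces to $\mathrm{PlanEx}(L)$. The reduction uses only a one-world initial state, a propositional goal, and actions with one designated event, propositional preconditions and basic postconditions.*

*Proof.* Let $k$ witness unbounded growth. The set $\mathcal A_k$ is a fixed finite object, so the reduction may use it. Given a two-counter machine [14], take the queue machine of Lemma 4.

Write $w\rightsquigarrow v$ if, for some $i$, we have $w\in go_i$, $wR_iv$ and $v\in pick_i$. Put

$$\mathrm{Next}\,\varphi=\bigvee_i(go_i\wedge\Diamond_i\,pick_i)\ \wedge\ \bigwedge_i\big(go_i\to\Box_i(pick_i\to\varphi)\big).$$

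This says that there is a $\rightsquigarrow$-successor and that all such successors satisfy $\varphi$.

Add atoms $run$ and $ok$, an atom $q$ for each control state, and an atom $t_\rho$ for each $\rho\in\Sigma$. The initial state is the point with all atoms false. The goal is $q_f\wedge ok$. The actions are as follows.

- The actions of $\mathcal A_k$ are included, with $\neg run$ added to every precondition. They leave the new atoms unchanged.
- A public action *start* has precondition $\neg run$. It makes $run$, $ok$, $q_0$ and $t_{\text{blank}}$ true.
- Each transition $(q,\sigma,q',\sigma')$ gives a public action with precondition $q$. It makes $q'$ the only true control atom, and simultaneously performs

$$ok:=ok\wedge t_\sigma,\qquad t_{\sigma'}:=end\vee\mathrm{Next}\,t_{\sigma'},\qquad t_\rho:=\neg end\wedge\mathrm{Next}\,t_\rho\quad(\rho\ne\sigma').$$

The atom $run$ and the control atoms always have the same value at all worlds. Hence *start* and the transition actions delete no worlds.

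*Suppose that the counter machine halts.* Choose $\ell$ such that the queue machine accepts at length $\ell+1$. By Lemma 3, some $k$-ladder ends in a state with a simple path

$$w_0\to c_1\to w_1\to\dots\to c_\ell\to w_\ell$$

from its designated world. Put $w_{j-1}$ in $go_i$ and $w_j$ in $pick_i$ exactly when $c_j$ is an $i$-cell, and let $end=\{w_\ell\}$. The worlds of the path are distinct, and its $i$-cells are disjoint. So $w_j$ is the only $\rightsquigarrow$-successor of $w_{j-1}$.

Reach this marked state by Lemma 2, apply *start*, and follow the accepting run. Whenever the queue is $\sigma_0\cdots\sigma_\ell$, the atom $t_{\sigma_j}$ holds at $w_j$. Thus $ok$ stays true at $w_0$. The frame and the atoms $p_1,\dots,p_k$ no longer change, so all these states are $L$-states. We have a solution.

*Suppose that the task has a solution.* It consists of actions from $\mathcal A_k$, then *start*, and then transition actions that lead from $q_0$ to $q_f$. The last of these reads $\#$. Consider the model after *start*, with designated world $w_0$. Its path marks may be arbitrary.

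Assume that no $end$-world is $\rightsquigarrow$-reachable from $w_0$. By induction, $t_\#$ then stays false at all worlds $\rightsquigarrow$-reachable from $w_0$. So the last transition makes $ok$ false at $w_0$, a contradiction.

Hence there is a shortest path $w_0\rightsquigarrow\dots\rightsquigarrow w_\ell$ to an $end$-world. Start with a queue of $\ell+1$ blanks and, for each transition action, drop the head and append the symbol written. By induction, whenever this queue is $\sigma_0\cdots\sigma_\ell$ and $t_\rho$ holds at $w_j$, we have $\rho=\sigma_j$. Since $ok$ holds at $w_0$ at the end, every transition read the actual head. So the queue machine accepts at length $\ell+1$, and the counter machine halts. ∎

The second half of the proof never uses the requirement that visited states be $L$-states. The hardness therefore does not come from discarding plans.

**Theorem 3 (Dichotomy).** *Let $L$ be an effective logic above K45$_n$ that admits public actions. The following are equivalent.*

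1. *$\mathrm{PlanEx}(L)$ is decidable.*
2. *Every $L$-task has a finite search space.*
3. *$L$ does not have unbounded growth.*

*If these conditions fail, $\mathrm{PlanEx}(L)$ is complete for the recursively enumerable sets. In particular, 1 and 2 are equivalent for every finitely axiomatized extension of S5$_n$ or KD45$_n$.*

*Proof.* Theorem 2 gives $1\Rightarrow3$, and Lemma 1 gives $3\Rightarrow2$.

For $2\Rightarrow1$, run a breadth-first search on contracted states. Discard those whose frame is not an $L$-frame, and those isomorphic to a state already seen. The search finds a solution whenever there is one, so the problem is always recursively enumerable. Under 2, it also terminates when there is none. Completeness in the remaining case follows from Theorem 2.

The last statement follows from Section 2.3. For a logic without finite frames, 1 and 2 hold vacuously. ∎

Adding axioms removes plans, so an algorithm for one logic need not give correct answers for a stronger one. Nevertheless, decidability is inherited.

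**Corollary 1.** *Let $L\subseteq L'$ be effective logics, where $L$ admits public actions. If $\mathrm{PlanEx}(L)$ is decidable, then so is $\mathrm{PlanEx}(L')$.*

*Proof.* Every $L'$-task is an $L$-task, and its search space under $L'$ is contained in its search space under $L$. The latter is finite by Theorem 3, so breadth-first search terminates. ∎

## 5 Logics of Knowledge and Belief

**Commutativity.** Besides $\mathbf C$, two families of axioms are considered in [11]. The axiom $\mathbf C^b$ is $(\Box_i\Box_j)^b\varphi\to(\Box_j\Box_i)^b\varphi$. The axiom $\mathbf{wC}_\ell$ permits any permutation of a block of $\ell$ boxes of distinct agents.

**Corollary 2.** *Let $n\ge2$. Plan existence is undecidable for every logic valid on the frames of all the states $G_m$. This includes S5$_n$ and KD45$_n$ extended with any of $\mathbf C$, $\mathbf C^b$ and $\mathbf{wC}_\ell$.*

*Proof.* The frame of $G_1$ is the point, so Example 2 and Theorem 2 apply. In $G_m$, the relations are equivalences, and those of any two distinct agents compose to the universal relation. Hence they commute, and all the listed axioms are valid. ∎

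This contradicts Theorems 3, 4 and 6 of [11]. Their proofs rely on Lemmas 3 and 4 of that paper, which infer from a bound on the diameter that contracted states have bounded size. The states $G_m$ have diameter at most 2, one atom and $m^2$ pairwise non-bisimilar worlds, so that inference fails. The characterization of common knowledge in Theorem 2 of [11] is not affected.

**Certainty about beliefs.** A bound on the size of contracted states is sufficient for finite search, but it is not necessary. Consider the axiom

$$\mathbf O\qquad\Diamond_i\Box_j\varphi\to\Box_i\Box_j\varphi\qquad\text{(Opinionation about beliefs)}$$

for all agents $i,j$. It is valid exactly when all members of a cell have the same $R_j$-successors, for each $j$. Agents may be uncertain about facts, but they have definite and possibly false opinions about the beliefs of others.

**Theorem 4.** *Plan existence is decidable for every effective logic above K45$_n$ that contains $\mathbf O$. For $n\ge2$, the logic KD45$_n+\mathbf O$ has arbitrarily large contracted pointed states over one atom.*

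*Proof.* Fix a task, and contract its initial state. For a word $\eta$ of agents, let $R_\eta$ be the corresponding composition of relations. In a frame for $\mathbf O$, the set $R_\eta(w)$ is empty or a cell whenever $\eta$ is non-empty. Consequently, $R_i(v)=R_{\eta i}(w)$ for every word $\eta$ and every $v\in R_\eta(w)$.

Call two non-empty words equivalent if they end in the same agent and define the same relation in the initial frame and in each action frame. There are finitely many classes, say $N$.

The frame $H$ of a reachable state is a subframe of a product of these frames. Fix a designated world $\bar w=(w_0,\dots,w_m)$. If $\bar v$ is reached from $\bar w$ along $\eta$, then its set of $i$-successors is

$$H\cap\prod_j R_i(v_j)=H\cap\prod_jR_{\eta i}(w_j).$$

This depends only on the class of $\eta i$. So at most $N$ cells are reachable from $\bar w$. Worlds with the same atoms and the same cells are bisimilar, so the contraction at $\bar w$ has at most $2^{|\mathcal P|}(N+1)^n$ worlds. Hence the search space is finite, and breadth-first search terminates.

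For the second claim, take worlds $0,\dots,m$, with $0$ designated and $p$ true only at $m$. For $w<m$, let $R_1(w)=\{w+1\}$ if $w$ is even, and $R_2(w)=\{w+1\}$ if $w$ is odd. In all other cases let $R_i(w)=\{w\}$. This is a frame for KD45$_n+\mathbf O$. Its worlds have different distances to $p$, so the state is contracted. ∎

The same phenomenon occurs for knowledge, at least for effective logics.

**Example 3.** Let $P_m$ be the S5$_4$-frame on $\{1,\dots,2m\}$ in which:

- agent 1 has the classes $\{2j-1,2j\}$;
- agent 2 has the classes $\{2j,2j+1\}$, together with $\{1\}$ and $\{2m\}$;
- agent 3 has the classes $\{1\}$ and $\{2,\dots,2m\}$;
- agent 4 has a single class.

Every bounded morphism $\pi$ from $P_m$ is constant or injective. Indeed, if $\pi(1)=\pi(v)$ for some $v\ne1$, then the two classes of agent 3 have the same image, so $\pi$ is constant. Otherwise, $\pi$ has a fibre of size one. It commutes with the two involutions that swap the elements within the classes of agents 1 and 2, respectively. These generate a transitive action, so all non-empty fibres have size one.

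Let $L$ consist of the formulae valid on all $P_{j!}$, and let $F$ be a connected $L$-frame. Agent 4 is universal on $F$, since $\Box_4p\to\Box_ip$ belongs to $L$. Following Jankov and Fine (see [7]), take an atom $q_w$ for each world of $F$. Let $\delta$ say, under $\Box_4$, that exactly one $q_w$ holds, and that $q_w$ implies $\Diamond_iq_v$ if $wR_iv$ and $\neg\Diamond_iq_v$ otherwise. This formula is satisfiable in $F$, and hence in some $P_{j!}$. A satisfying valuation is a bounded morphism onto $F$.

So the $L$-frames are the disjoint unions of copies of the point and of the $P_{j!}$, and $L$ is effective. No $k$-ladder exceeds $2\cdot k!$ worlds, because the next possible size is $k+1$ times larger. By Theorem 3, $\mathrm{PlanEx}(L)$ is decidable. Yet each $P_{j!}$ is contracted when an atom holds only at world 1.

## 6 Related Works

One line of research restricts the formulae in actions; see [10] for a survey. Planning with propositional preconditions and postconditions is decidable [3, 18], although search spaces can be infinite. Achilleos [1] showed that preconditions of modal depth one give undecidability even without postconditions. Depth-bounded planning [9] limits the reasoning depth of the planner instead.

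A second line varies the logic. Bolander and Andersen [8] and Aucher and Bolander [2] proved undecidability for standard logics by encoding machines in chains of worlds. Our last step, which runs a machine on a path, follows this idea. The closest work is [11], from which we take the problem and its treatment of states that violate the axioms. These papers consider particular logics and construct frames suited to them. Theorem 2 works with whatever frames the logic supplies. Table 1 summarizes the results.

| Logic | Plan existence |
|---|---|
| K45$_n$ and S5$_n$, $n\ge2$ | undecidable [2] |
| S5$_n$ or KD45$_n$ with $\mathbf C$, $\mathbf C^b$ or $\mathbf{wC}_\ell$, $n\ge2$ | undecidable (Corollary 2; see [11] for S5$_n+\mathbf C^b$ with $n>2$, $b>1$) |
| KD45$_n+\mathbf O$ | decidable (Theorem 4) |
| Any finitely axiomatized extension of S5$_n$ or KD45$_n$ | decidable iff all search spaces are finite (Theorem 3) |

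*Table 1. Plan existence with unrestricted preconditions and postconditions.*

A third line studies finiteness for its own sake. Sadzik [15] asked when iterated updates with propositional preconditions produce finitely many states. Example 1 is a finite version of the classical proof that two-dimensional cylindric algebras are not locally finite [13]. Bezhanishvili [6] proved that every proper subvariety of the diagonal-free ones is locally finite. Lemma 3 is a variant of known local tabularity arguments for frames without long paths; see [16].

Finally, the proof of Theorem 1 uses depth-first search [17] and recomputes values instead of storing them. The latter idea is familiar from bounded-width computation of Boolean and algebraic formulae [4, 5]. Those simulations do not handle modal operators, and ours relies on the structure of cells.

## 7 Conclusions

For effective logics above K45$_n$ that admit public actions, the semantic approach yields decidability exactly when plain search always terminates. To refute decidability for a proposed axiom, it is enough to find one task with an infinite search space, or arbitrarily large ladders for one constant. To prove decidability, one has to bound the states that each task can reach. This is a weaker requirement than bounding all states.

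We leave two questions open. Does the dichotomy hold without introspection? And what is the dividing line for purely epistemic actions, where registers cannot be assigned?

## Appendix

## A Epistemic Planning with Arbitrary Axioms

### A.1 Proof of Theorem 1

Fix a contracted K45$_n$-model $M=(W,R,V)$. The proof has three steps:

1. we choose a default member of each cell, so that the members of the cells can be told apart one cell after another;
2. we arrange the cells in levels, each of which can be located using only lower levels;
3. we use the levels as a stack.

**Default members.**

**Lemma A.1.** *There are a member $d(c)$ of each cell $c$ and sets $f_1,\dots,f_n\subseteq W$ with the following property. Let $O$ be a set of cells, and let $\equiv$ be an equivalence on $W$ such that, for all $w\equiv w'$ and all agents $i$:*

- *(E1) $w$ and $w'$ agree on $\mathcal P$ and on $f_1,\dots,f_n$;*
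- *(E2) if $w$ has an $i$-cell $c$, then $w'$ has an $i$-cell $c'$, and $d(c)\equiv d(c')$;*
- *(E3) if moreover $c\in O$, then $c'\in O$, and each member of $c$ is equivalent to a member of $c'$.*

*If $O$ contains all cells, then $\equiv$ is the identity. Otherwise, some cell outside $O$ has pairwise inequivalent members.*

*Proof.* Run a depth-first search of the incidence graph that follows the arcs *backwards* and starts new trees only at worlds. Every cell is visited, since it has an arc to a world. In the resulting forest, each vertex other than a root has an arc to its parent. Let $d(c)$ be the parent of $c$. Let $f_i$ be the set of worlds whose parent is their $i$-cell.

Write $\mathrm{in}(v)$ and $\mathrm{out}(v)$ for the times at which the search enters and finishes $v$. We use two standard properties:

- the intervals $[\mathrm{in},\mathrm{out}]$ of two vertices are nested if one is an ancestor of the other, and disjoint otherwise;
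- if $v\to u$ is an arc, then $\mathrm{in}(v)<\mathrm{out}(u)$.

Let $v\ne v'$ have the same depth in the forest. Climb from both at equal speed until reaching two distinct vertices that are siblings or are both roots. Call these the *tops* $\hat v,\hat v'$ of the pair, and put

$$\mathrm{fork}(v,v')=\max\{\mathrm{in}(\hat v),\mathrm{in}(\hat v')\}.$$

The following hold whenever the forks involved are defined.

- (a) One of $v,v'$ is entered no earlier than $\mathrm{fork}(v,v')$.
- (b) If $c\to v$ and $c\to v'$, then $\mathrm{fork}(v,v')>\mathrm{in}(c)$.
- (c) If $v\to u$ and $v'\to u'$, then $\mathrm{fork}(u,u')\ge\mathrm{fork}(v,v')$.

Claim (a) is immediate. For (b), both tops finish after $\mathrm{in}(c)$. Their intervals are disjoint, so one of them is entered after $\mathrm{in}(c)$.

For (c), assume by symmetry that $\tau=\mathrm{fork}(v,v')$ equals $\mathrm{in}(\hat v')$. If $\mathrm{in}(\hat u')\ge\tau$, we are done. Otherwise,

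$$\mathrm{in}(\hat u')<\tau\le\mathrm{in}(v')<\mathrm{out}(u')\le\mathrm{out}(\hat u').$$

So $\hat u'$ is a proper ancestor of $\hat v'$. It is then also a proper ancestor of the sibling $\hat v$, and hence of $v$. Therefore

$$\mathrm{in}(\hat u')<\mathrm{in}(v)<\mathrm{out}(u)\le\mathrm{out}(\hat u).$$

The intervals of $\hat u$ and $\hat u'$ are disjoint, so $\mathrm{in}(\hat u)>\mathrm{out}(\hat u')>\tau$. This proves (c).

Now take $O$ and $\equiv$ as in the statement. If $O$ contains all cells, then $\equiv$ is a bisimulation, and hence the identity.

Otherwise, extend $\equiv$ to cells: put $c\equiv c'$ if they belong to the same agent and $d(c)\equiv d(c')$. By (E2), equivalent worlds have equivalent $i$-cells. By (E1), equivalent vertices are both roots or have equivalent parents. So equivalent vertices have the same depth.

Let $c_0$ be the cell outside $O$ that is entered last. Define a symmetric relation on worlds by

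$$Z=\{(w,w)\mid w\in W\}\cup\{(w,w')\mid w\ne w',\ w\equiv w',\ \mathrm{fork}(w,w')>\mathrm{in}(c_0)\}.$$

We show that $Z$ is a bisimulation. It respects atoms by (E1). Take $(w,w')\in Z$ with $w\ne w'$, and take $v\in R_i(w)$. Let $c$ and $c'$ be the $i$-cells of $w$ and $w'$. If $c=c'$, then $v$ is matched by itself.

If $c\ne c'$, then $\mathrm{fork}(c,c')>\mathrm{in}(c_0)$ by (c). By (a), one of the two cells is entered after $c_0$, and so lies in $O$. By (E3), both lie in $O$, and $v\equiv v'$ for some $v'\in c'$. Either $v=v'$ or (c) applies again, so $(v,v')\in Z$.

Since $M$ is contracted, $Z$ is the identity. By (b), two distinct equivalent members of $c_0$ would be related by $Z$. Hence the members of $c_0$ are pairwise inequivalent. ∎

**Levels.** Fix these choices, and let $d_i=\{d(c)\mid c\text{ is an }i\text{-cell}\}$.

Suppose that disjoint sets of cells $\Lambda_1,\dots,\Lambda_t$ have been chosen, where $\Lambda_h$ consists of cells of a single agent $i_h$. We call them *levels*, and write $U_h$ for the union of the cells in $\Lambda_h$.

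We define the *$t$-simple* sets by recursion on $t$, and write $w\equiv_tw'$ if $w$ and $w'$ belong to the same $t$-simple sets. The $t$-simple sets form the least family that contains the *initial sets* $W$, $V(p)$ and $f_i$, and is closed under

$$\mathrm{step}_i(X)=\Diamond_i(d_i\cap X),\qquad\mathrm{select}_{h,N}(X)=\Diamond_{i_h}(U_h\cap N\cap X).$$

Here $1\le h\le t$, and $N$ is a class of $\equiv_{h-1}$. These families increase with $t$. Choosing further levels does not change the earlier families.

Each cell will receive one *green* member and at most one *red* member. A set $Y\subseteq W$ *fires* a cell if it contains the green member of that cell and no red member of it. Simple sets do not depend on the colours.

**Lemma A.2.** *There are a partition of the cells into levels $\Lambda_1,\dots,\Lambda_m$, a choice of green and red members, and sets $Y_1,\dots,Y_m$ such that:*

- *(L1) $Y_h$ is $(h-1)$-simple;*
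- *(L2) $Y_h$ fires every cell of $\Lambda_h$, and no $i_h$-cell of a higher level;*
- *(L3) $\equiv_m$ is the identity.*

*Proof.* We build the levels in rounds. We maintain that the members of each cell in $\Lambda_h$ are pairwise inequivalent under $\equiv_{h-1}$.

Suppose that $t$ levels exist at the start of a round. We check that $\equiv_t$ and $O=\Lambda_1\cup\dots\cup\Lambda_t$ satisfy the hypotheses of Lemma A.1.

Condition (E1) holds because the initial sets are simple. A world $w$ has an $i$-cell $c$ iff $w\in\mathrm{step}_i(W)$. In that case, $d(c)\in X$ iff $w\in\mathrm{step}_i(X)$. This gives (E2).

For (E3), let $w\equiv_tw'$ have $i$-cells $c\in\Lambda_h$ and $c'$, so that $i=i_h$. Take $v\in c$, and let $N$ be its $\equiv_{h-1}$-class. Then $w$, and hence $w'$, lies in $\mathrm{select}_{h,N}(W)$. So $c'\in\Lambda_h$, and $c'$ has a member $v'\in N$. By the invariant, $v$ and $v'$ are the only members of $c$ and $c'$ in $N$. For every $t$-simple $X$, it follows that

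$$v\in X\iff w\in\mathrm{select}_{h,N}(X)\iff w'\in\mathrm{select}_{h,N}(X)\iff v'\in X.$$

Thus $v\equiv_tv'$, as required.

If all cells have a level, Lemma A.1 gives (L3), and we stop. Otherwise, let $Q$ be the set of cells that have no level and whose members are pairwise $\equiv_t$-inequivalent. By Lemma A.1, $Q$ is non-empty. We colour each $c\in Q$ and choose a $t$-simple set $Y_c$ that fires it.

- In the first round, make any member green, make no member red, and let $Y_c=W$.
- In a later round, let $t'$ be the number of levels at the start of the previous round. Since $c$ was not chosen then, it has two distinct $\equiv_{t'}$-equivalent members. Some $t$-simple set $Y_c$ contains exactly one of them. Make that one green and the other red.

While $Q$ is non-empty, pick an $i$-cell $c\in Q$, for any agent $i$. Let the next level $\Lambda_h$ consist of all $i$-cells still in $Q$ that $Y_c$ fires. Put $Y_h=Y_c$, and remove $\Lambda_h$ from $Q$. Since $t\le h-1$, both (L1) and the invariant hold. Each round places at least one cell, so the construction ends.

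It remains to prove (L2). By construction, $Y_h$ fires all of $\Lambda_h$ and no $i_h$-cell placed later in the same round. A cell placed in a later round has a green and a red member that are $\equiv_{t'}$-equivalent for some $t'\ge t$. The $t$-simple set $Y_h$ does not separate them, so it does not fire that cell. ∎

Let $g_i$ and $r_i$ be the sets of green and red members of $i$-cells. The advice consists of the $4n$ atoms $f_i,d_i,g_i,r_i$. For an atom $x$, the basic formula

$$\mathrm{fire}_i(x)=\Diamond_i(g_i\wedge x)\wedge\neg\Diamond_i(r_i\wedge x)$$

holds at $w$ iff $w$ has an $i$-cell that $x$ fires. In particular, it holds at a member of an $i$-cell $c$ iff $x$ fires $c$.

**The stack.** We first describe computations abstractly. A *store* $D$ assigns to each cell $c$ a subset $D(c)\subseteq c$. Let $D^{>t}$ be the store that agrees with $D$ on the levels above $t$ and is empty elsewhere.

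A *script* is a finite sequence of commands acting on a pair $(X,D)$, where $X\subseteq W$. Its first command is a load. The commands are:

- $\mathrm{load}\ I$, for an initial set $I$, which replaces $X$ by $I$;
- $\mathrm{step}_i$ and $\mathrm{select}_{h,N}$, which apply the corresponding operation to $X$;
- $\mathrm{fetch}_i$, which takes the set $\Phi$ of $i$-cells fired by $X$, replaces $X$ by the set of worlds whose $i$-cell $c$ satisfies $c\in\Phi$ and $D(c)\ne\varnothing$, and then empties $D$ on $\Phi$.

The *output* of a script is the final $X$. Its *height* is the largest $h$ occurring in a select command, or 0 if there is none. Scripts never add to the store. Every $t$-simple set is the output of a fetch-free script of height at most $t$.

The registers are $x,y,z,z'$ and $a_i,b_i$ for each agent $i$. The *$a$-store* assigns $a_i\cap c$ to each $i$-cell $c$. The *$b$-store* is defined in the same way.

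**Lemma A.3.** *Let $0\le t\le m$, and let $A,B$ be scripts of height at most $t$. There is a program $\mathrm{Run}_t(A,B)$, not using $z$ or $z'$, with the following property for all initial register values. If the $a$-store is $D$ before the program and $D'$ after it, then $A$, started on $D^{>t}$, outputs the final value of $x$ and ends with the store $(D')^{>t}$. The same holds for $B$, $y$ and the $b$-store.*

Thus the program may use the levels up to $t$ as scratch space. We run two scripts because writing to a level needs two sets at once: the value to be written, and the set that fires the level.

*Proof.* We use induction on $t$. For $t=0$ there are no select commands, and $D^{>0}=D$. Execute $A$ one command at a time. A load assigns an atom or $\top$ to $x$. The command $\mathrm{step}_i$ is $x:=\Diamond_i(d_i\wedge x)$. The command $\mathrm{fetch}_i$ is the simultaneous assignment

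$$x:=\mathrm{fire}_i(x)\wedge\Diamond_ia_i,\qquad a_i:=a_i\wedge\neg\mathrm{fire}_i(x).$$

Then execute $B$ in the same way on $y$ and the $b_i$.

Now let $t\ge1$ and $i=i_t$. By (L1), there is a fetch-free script $Y$ of height less than $t$ with output $Y_t$. We use two observations.

(i) If one argument of $\mathrm{Run}_{t-1}$ is fetch-free, the corresponding store is unchanged on the levels $t$ and above.

(ii) Suppose that $y=Y_t$, and let $\mathrm{write}(\psi)$, for propositional $\psi$, be the assignment

$$a_i:=(\mathrm{fire}_i(y)\wedge\psi)\vee(\neg\mathrm{fire}_i(y)\wedge a_i).$$

By (L2), it sets the $a$-store of each $c\in\Lambda_t$ to the set of members of $c$ that satisfy $\psi$. It leaves the $a$-store unchanged above level $t$.

We now *prepare* $A$. That is, we execute part of it and replace the remainder by a script $A'$ of height less than $t$. Let $D_0$ be the initial $a$-store and $D$ the current one. We maintain the following invariant.

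> $(*)$ The script $A'$, started on $D^{>t-1}$, has the same output and final store as $A$ started on $D_0^{>t}$. Moreover, $D$ is empty on $\Lambda_t$, or $A'$ begins with $Y;\mathrm{fetch}_i$.

To establish $(*)$, execute $\mathrm{Run}_{t-1}(Y,Y)$ and $\mathrm{write}(\bot)$, and put $A'=A$.

While $A'$ has height $t$, split it at its first select command of level $t$:

$$A'=A_1;\ \mathrm{select}_{t,N};\ A_2.$$

Let $X_1$ and $D_1$ be the output and final store of $A_1$, started on $D^{>t-1}$. By the second part of $(*)$, the store $D_1$ is empty on all levels up to $t$. Execute the following.

1. Execute $\mathrm{Run}_{t-1}(A_1,Y)$, followed by $\mathrm{write}(x)$.
2. For each $(t-1)$-simple set $S$, choose a fetch-free script $A_S$ of height less than $t$ with output $S$. Execute $\mathrm{Run}_{t-1}(A_S,Y)$. Then execute $\mathrm{write}(a_i\wedge x)$ if $N\subseteq S$, and $\mathrm{write}(a_i\wedge\neg x)$ otherwise.

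The class $N$ is the intersection of the sets and complements used in step 2. By the induction hypothesis, (i) and (ii), the $a$-store now agrees with $D_1$ above level $t$. On each $c\in\Lambda_t$ it equals $c\cap N\cap X_1$.

Replace $A'$ by $Y;\mathrm{fetch}_i;A_2$, and consider this script started on the new $D^{>t-1}$. That store is empty below level $t$, and $Y_t$ fires all of $\Lambda_t$ and no higher $i$-cell. So the prefix $Y;\mathrm{fetch}_i$ produces exactly the pair

$$\big(\mathrm{select}_{t,N}(X_1),\ D_1\big).$$

This is the pair on which $A_2$ started in the old script. Hence $(*)$ is preserved. The new script has one fewer select command of level $t$, so the preparation ends. The assignments it executes depend only on the scripts, and not on the register values.

Next, prepare $B$ symmetrically, obtaining $B'$. For this, exchange $x$ with $y$, the $a_j$ with the $b_j$, and the two arguments of $\mathrm{Run}_{t-1}$. By (i), neither preparation changes the other store on the levels $t$ and above. So both invariants hold at the end.

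Finish with $\mathrm{Run}_{t-1}(A',B')$. By the induction hypothesis and $(*)$, the registers $x$ and $y$ hold the required outputs. On the levels $t$ and above, the two stores agree with the final stores of $A$ and $B$. Those final stores are empty on all levels up to $t$, which gives the claim. ∎

*Proof of Theorem 1.* By Lemma A.3, any $m$-simple set can be computed in $x$, from arbitrary register values and without changing $z$ or $z'$. By (L3), each singleton $\{w\}$ is an intersection of $m$-simple sets and their complements.

Start with $z:=\bot$. For each $w\in X$, set $z':=\top$, and compute the $m$-simple sets one after another. After each, execute $z':=z'\wedge x$ if the set contains $w$, and $z':=z'\wedge\neg x$ otherwise. Then $z'=\{w\}$, and we execute $z:=z\vee z'$. At the end, $z=X$. ∎

### A.2 Proof of Lemma 3

Colour each world by the atoms it satisfies, and each cell by its agent. Consider states in which all simple paths from the designated world have fewer than $2\ell$ arcs. The *type* of such a path $v_0,\dots,v_j$ consists of:

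- the colour of $v_j$;
- the set of indices $h<j$ with an arc $v_j\to v_h$;
- the set of types of the simple paths that extend it by one arc.

By downward induction on $j$, the number of possible types is bounded in terms of $n$, $k$ and $\ell$.

Suppose that the zero-arc paths of two such states have the same type. Relate the last vertices of two simple paths from the designated worlds if the paths have equal length and all their corresponding prefixes have equal types. Related vertices have the same colour. An arc back to position $h$ of one path is matched by the arc back to position $h$ of the other. An arc to a new vertex is matched by an extension of the same type. On worlds, this relation is therefore a bisimulation, so the two contracted states are isomorphic.

Hence, up to isomorphism, only finitely many contracted pointed states lack a path of the required length. ∎

### A.3 Proof of Lemma 4

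A two-counter machine starts with both counters at zero. Its instructions are increment, jump, decrement with a jump on zero, and halt.

Take $\Sigma=\{\#\}\cup\{0,1\}^2$, with blank $(0,0)$. The first transition removes a blank and appends $\#$. The queue then holds $\ell$ data symbols followed by $\#$. The value of counter $j$ is the number of data symbols whose $j$-th bit is 1.

Each instruction is executed in one pass, which reads and rewrites the data symbols and then $\#$.

- An increment changes the first 0 of the relevant counter to 1. If it finds no 0, the machine has no transition on $\#$.
- A conditional decrement changes the first 1 of the relevant counter to 0, and remembers whether it found one.
- Jump and halt copy the data.

On reading $\#$, the machine appends $\#$ and moves to the appropriate next instruction, or to $q_f$ if the instruction was halt. The simulation is exact until a counter would exceed $\ell$, and in that case it stops without accepting. Both claims follow. ∎
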